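# Counting the Candidates for Approximating a Collection of Frequent Sets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Afrati, Gionis, and Mannila summarize a collection of $m$ frequent sets by a few sets, chosen among the *candidates* whose false-positive ratio is below a threshold $\alpha$. They proved that there are at most $m^2$ candidates when $\alpha\le 1$, and conjectured from experiments that the true exponent is $1+\alpha$.

We show that, as a worst-case bound, the conjecture fails for every fixed $0<\alpha<1$, and we determine how many candidates there can be. For $\alpha>1/3$, with infrequent items discarded, we find the maximum exactly. For fixed $0<\alpha\le1/3$ it is
$$m^2\cdot 2^{-(3+o(1))(z\log_2 m)^{2/3}},$$
where $z$ is the $1/(1+\alpha)$-quantile of the standard normal distribution. For $\alpha=m^{-\beta}$, with $\beta>0$ fixed, we find the exact exponent, which equals 1 precisely when $\beta\ge1/2$. We also show that the border of the candidates can be exponentially larger than the border of the input.

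**Keywords:** frequent itemsets, false positives, extremal set theory

## 1. INTRODUCTION

A large collection of frequent sets is easier to understand when it is described as the subsets of a few spanning sets. Afrati, Gionis, and Mannila [1] studied how to choose $k$ spanners so as to cover as much of the collection as possible. They allow a spanner to be infrequent, provided that not too many of its subsets are. Their algorithm lists all admissible spanners and then selects greedily from the list, so its cost is governed by the length of that list.

In this paper we ask how long the list can be. For instance, suppose that the frequent sets are all sets of at most two out of $n$ items. Each triple has seven frequent subsets and one infrequent subset. A threshold just above $1/7$ therefore turns $\Theta(n^2)$ frequent sets into $\Theta(n^3)$ admissible spanners.

We now make the question precise. Let $\mathcal D$ be a finite, nonempty, downwards closed collection. Every such collection is the collection of frequent sets of some database: take one transaction per maximal set, and require one occurrence. The maximal sets form the *border* $\mathcal B_+(\mathcal D)$. Let $U=\bigcup\mathcal D$, and write $\mathcal P(S)$ for the powerset of $S$. Following [1], define
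$$f_+(S)=\frac{|\mathcal P(S)\setminus\mathcal D|}{|\mathcal P(S)\cap\mathcal D|},\qquad \mathcal D_\alpha=\{S\subseteq U : f_+(S)<\alpha\}.$$
The members of $\mathcal D_\alpha$ are the *candidates*. Nothing is lost by requiring $S\subseteq U$. Deleting an infrequent item from a spanner preserves its coverage and lowers $f_+$, and for $\alpha\le1$ no candidate could contain such an item.

**Problem 1.** *Given $m$ and $\alpha>0$, determine $F(m,\alpha)=\max\{|\mathcal D_\alpha| : |\mathcal D|\le m\}$.*

It is proved in [1] that $F(m,\alpha)\le m^2$ for $\alpha\le1$. The authors expected this bound to be crude for smaller thresholds, and in their Section 5 they conjecture the exponent $1+\alpha$. We know of no later improvement.

Our results are as follows. Logarithms are binary, and $L=\log m$.

- For $\alpha>1/3$ we have $F(m,\alpha)=\sum_{i=0}^r\binom{m-1}{i}$, where $r$ is the largest integer with $2^r<(1+\alpha)(r+1)$. This extends the polynomial-time guarantee of [1] to every fixed threshold.

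- Our main result is that for $m^{-o(1)}\le\alpha\le1/3$,
$$\log F(m,\alpha)=2L-(3+o(1))(zL)^{2/3},$$
with $z$ as in the abstract. Thus no fixed threshold, however small, lowers the exponent 2. The upper bound holds for all collections, and it matches the construction even in the constant of the second term.

- For $\alpha=m^{-\beta+o(1)}$, with $\beta>0$ fixed, we have $F(m,\alpha)=m^{\gamma(\beta)+o(1)}$ for an explicit function $\gamma$. It lies strictly between 1 and 2 when $\beta<1/2$, and equals 1 otherwise.

- For every fixed $\alpha>0$, there are collections on $N$ items with $O(N/\log N)$ maximal sets and $2^{(1-o(1))N}$ maximal candidates.

Section 2 fixes notation, and Sections 3–6 prove these four results in order. Section 7 discusses earlier work, and Section 8 lists open questions.

## 2. PROBLEM VARIANTS

The answer to Problem 1 takes three forms, and each needs its own method.

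**Large thresholds.** For $\alpha>1/3$, we write each candidate as a union of few frequent sets.

**Small thresholds.** For $m^{-o(1)}\le\alpha\le1/3$, we reduce the problem to the tail of a sum with random signs.

**Polynomially small thresholds.** For $\alpha=m^{-\beta+o(1)}$, we estimate the entropy of a random subset of a candidate.

Put
$$q=\frac{\alpha}{1+\alpha},\qquad \nu(S)=\frac{|\mathcal P(S)\setminus\mathcal D|}{2^{|S|}}.$$
Then $S\subseteq U$ is a candidate if and only if $\nu(S)<q$. Clearly $F(m,\alpha)$ is at least $m$ and is nondecreasing in $\alpha$.

The lower bounds on $F$ use the *flat* collection $\mathcal H(n,t)$ of all subsets of $[n]=\{1,\dots,n\}$ with at most $t$ elements. In it, an $s$-element set has $\nu(S)=\Pr[\mathrm{Bin}(s,1/2)>t]$.

For upper bounds with $\alpha\le1/3$ we restrict attention to one level. A candidate satisfies $2^{|S|-1}<m$, so there are at most $L+2$ candidate sizes. Take a collection attaining $F(m,\alpha)$. Its *largest level* is a family $\mathcal F$ of $M$ candidates of a common size $s$, with
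$$s\le L+1,\qquad \frac{F(m,\alpha)}{L+2}\le M\le m^2. \tag{1}$$
In particular $s\ge1$ when $m$ is large.

## 3. LARGE THRESHOLDS

We use the following theorem of Brace and Daykin [4]; see also [11, Theorem 1].

**Fact 1.** *Let $r\ge2$ and $\mathcal G\subseteq\mathcal P(S)$. Suppose that any $r$ members of $\mathcal G$, not necessarily distinct, share an element, but no element belongs to all members. Then $|\mathcal G|\le(r+2)2^{|S|-r-1}$.*

For $\alpha>1/3$, let $r$ be the largest integer with $2^r<(1+\alpha)(r+1)$. Note that $r\ge2$.

**Lemma 1.** *For $\alpha>1/3$, every candidate is a union of at most $r$ members of $\mathcal D$.*

*Proof.* Suppose that $S\subseteq U$ is not such a union. Let $\mathcal G=\{S\setminus X : X\in\mathcal P(S)\cap\mathcal D\}$. Any $r$ members of $\mathcal G$ share an element. No element belongs to all of them, since every singleton of $S$ is in $\mathcal D$. Fact 1 and the maximality of $r$ give
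$$1-\nu(S)\le\frac{r+2}{2^{r+1}}\le\frac1{1+\alpha}.$$
Hence $S$ is not a candidate. □

**Theorem 1.** *For every $\alpha>1/3$ and $m\ge1$,*
$$F(m,\alpha)=\sum_{i=0}^{r}\binom{m-1}{i}.$$

*Proof.* There are at most $m-1$ nonempty frequent sets, so Lemma 1 gives the upper bound. In $\mathcal H(m-1,1)$, a set of size $s$ has $1+f_+=2^s/(s+1)$. This is nondecreasing in $s$, so all sets of size at most $r$ are candidates. □

The exponent is therefore 2 on $(1/3,1]$, 3 on $(1,11/5]$, 4 on $(11/5,13/3]$, and so on.

**Corollary 1.** *Fix any $\alpha>0$. Given $\mathcal D$ and $k$, the best coverage by $k$ spanners from $\mathcal D_\alpha$ can be approximated within $1-1/e$ in polynomial time.*

*Proof.* List the unions of at most $r$ frequent sets, with $r=2$ if $\alpha\le1/3$. Compute $f_+$ for each by scanning $\mathcal D$, and run the greedy algorithm of [1] on those that qualify. □

## 4. SMALL THRESHOLDS

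Throughout this section $m\to\infty$, and $\alpha=\alpha(m)\le1/3$ satisfies $\log(1/\alpha)=o(L)$. Let $G$ be a standard normal variable and $Q(y)=\Pr[G>y]$. Define $z$ and $K$ by
$$Q(z)=q,\qquad K=(zL)^{2/3}.$$
Since $q\le1/4$, we have $z>0.67$. The standard normal tail estimates give $q\le e^{-z^2/2}$ and $\ln(1/q)=O(z^2)$. They also give $\ln(1/q)=(1+o(1))z^2/2$ when $z\to\infty$. Hence $z^2=o(L)$, and
$$z^2=o(K),\qquad K=o(L),\qquad K=\Omega(L^{2/3}),\qquad e^{-cK}=o(q)\ \text{ for every fixed }c>0. \tag{2}$$
By passing to subsequences, we may assume that $z$ either converges to some $z_0$ or tends to infinity.

### 4.1 A collection with many candidates

**Lemma 2.** $\log F(m,\alpha)\ge 2L-(3+o(1))K$.

*Proof.* Fix $\epsilon>0$, and put
$$s=\lceil K\rceil,\qquad t=\left\lceil \frac{s+(1+\epsilon)z\sqrt s}{2}\right\rceil.$$
If $z\to z_0$, the central limit theorem gives $\Pr[\mathrm{Bin}(s,1/2)>t]\to Q((1+\epsilon)z_0)<Q(z_0)$. If $z\to\infty$, Hoeffding's inequality bounds this probability by $e^{-(1+\epsilon)^2z^2/2}=o(q)$. In both cases, for large $m$, all $s$-subsets of $[n]$ are candidates for $\mathcal H(n,t)$.

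Choose the largest $n$ with $|\mathcal H(n,t)|\le m$. Then $2^{n+1}>m$, so $n/s\to\infty$ by (2). Moreover,
$$m<|\mathcal H(n+1,t)|\le (e(n+1)/t)^t,$$
so $\log(en/t)\ge L/t-o(1)$. Stirling's formula now gives
$$\log\binom ns\ \ge\ s\log\frac{en}{s}-o(s)\ \ge\ \frac st L-s\log\frac st-o(s).$$
Here $s/t=2-(2+o(1))(1+\epsilon)z/\sqrt s$, which tends to 2, and $zL/\sqrt s=(1+o(1))K$. The right side is therefore $2L-(3+2\epsilon+o(1))K$. Let $\epsilon$ tend to 0. □

This construction balances two losses: a loss of $s$ from the many ways to halve a candidate, and a loss of $2zL/\sqrt s$ from the fluctuation in the size of a random subset. We will show that every collection suffers both.

### 4.2 From candidates to weights

The first step assigns weights to the items of one candidate, in such a way that its frequent subsets are rarely heavy. For $0\le j\le s$, put
$$\psi(j)=\frac js\log s!-\log j!.$$
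Since $(\log j!)/j$ is nondecreasing, $\psi\ge0$. By Stirling's bounds,
$$\psi(j)\ge j\log(s/j)-\log(e\sqrt s)\qquad(1\le j\le s). \tag{3}$$

**Lemma 3.** *Let $|\mathcal D|\le m$, and let $\mathcal F$ be a family of $M\ge1$ sets of size $s\ge1$. There are $S\in\mathcal F$ and real numbers $v_1,\dots,v_s$ with sum $\log M$ such that, for a uniformly random $I\subseteq[s]$ and every $\lambda>0$,*
$$\Pr\Big[\sum_{i\in I}v_i+\psi(|I|)>L+\lambda\Big]\le\nu(S)+2^{-\lambda}.$$

*Proof.* Let $\Omega$ be the set of all $s!M$ orderings of members of $\mathcal F$, with the uniform distribution. For $x\in\Omega$, let $p_i(x)$ be the probability that entry $i$ equals $x_i$, given that the preceding entries are $x_1,\dots,x_{i-1}$. Then $\prod_i p_i(x)=1/|\Omega|$.

Fix $I\subseteq[s]$ and a tuple $y=(y_i)_{i\in I}$. We claim that
$$\sum_{x\in\Omega:\ x_I=y}\ \prod_{i\notin I}p_i(x)\le1. \tag{4}$$
To see this, generate a sequence from left to right. At a position $i\in I$ write $y_i$, and at any other position sample from the conditional distribution given the prefix. Abort if the prefix ceases to extend to a member of $\Omega$. The summand in (4) is the probability that this process outputs $x$, which proves the claim.

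Let $\chi(x,I)$ be 1 if $\{x_i:i\in I\}\in\mathcal D$, and 0 otherwise. At most $|I|!\,m$ tuples $y$ are orderings of members of $\mathcal D$. Summing (4) over these tuples gives
$$\mathbb E_x\left[\frac{\chi(x,I)}{|I|!\prod_{i\in I}p_i(x)}\right]\le m.$$
This holds for every $I$, so there is an $x$ for which the average of the bracket over $I$ is at most $m$. Let $S$ be the set of entries of this $x$, and put
$$v_i=-\log p_i(x)-\tfrac1s\log s!.$$
These weights sum to $\log M$, and the bracket equals $\chi(x,I)\,2^{\sum_{i\in I}v_i+\psi(|I|)}$. Since $\Pr_I[\chi(x,I)=0]=\nu(S)$, Markov's inequality finishes the proof. □

### 4.3 Sums with random signs

The weights of Lemma 3 may be very uneven, so we need tail estimates that allow for this. Let $Z=\sum_{i=1}^s\xi_iv_i$, where the $\xi_i$ are independent uniform signs.

We use the Berry–Esseen theorem with constant 1 (see [12]). It implies that, for $v\ne0$, the distribution functions of $Z$ and $\|v\|_2G$ differ everywhere by at most $\|v\|_\infty/\|v\|_2$.

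**Lemma 4.** $\Pr[Z\ge\|v\|_2/6]\ge1/4$.

*Proof.* Suppose that some $|v_i|\ge\|v\|_2/6$. With probability at least $1/4$, we have $\xi_iv_i=|v_i|$ and the other terms have a nonnegative sum. If there is no such $i$, Berry–Esseen gives the lower bound $Q(1/6)-1/6>1/4$. □

**Lemma 5.** *Fix $0<\epsilon<1/2$. Suppose that $s=O(K)$, $\|v\|_2=O(K)$, and $\|v\|_1\ge(2-o(1))L$. Put*
$$s'=s+\epsilon K,\qquad y_0=(1-\epsilon)^2\,\frac{2zL}{\sqrt{s'}}.$$
*Then $\liminf\ \Pr[Z>y_0]/q>1$.*

*Proof.* We may assume that all $v_i\ge0$. Both $s'$ and $y_0$ are $\Theta(K)$.

*Case 1: $z\to z_0$.* Here $K=\Theta(L^{2/3})$. Call $v_i$ large if $v_i>\sqrt L$. The large weights have sum at most $\|v\|_2^2/\sqrt L=O(L^{5/6})$. By Cauchy–Schwarz, the part of $Z$ formed by the other weights has standard deviation
$$\tau\ge(2-o(1))L/\sqrt{s'}=\Omega(L^{2/3}).$$
Its distribution function is thus within $\sqrt L/\tau=o(1)$ of that of $\tau G$.

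Condition on the signs of the large weights. Among intervals of a given length, the centered one has the greatest Gaussian measure. Therefore
$$\Pr[|Z|\le y_0]\le\Pr[|\tau G|\le y_0]+o(1).$$
Since $Z$ is symmetric, $\Pr[Z>y_0]\ge Q((1-\epsilon)^2z_0)-o(1)$. As $q\to Q(z_0)$, the claim follows.

*Case 2: $z\to\infty$.* Put $\theta=(1-\epsilon)z/\sqrt{s'}$, which tends to 0 by (2). Consider the measure under which the signs are independent with mean $\theta$. Its density with respect to the uniform measure is $\Lambda=\prod_i(1+\theta\xi_i)$.

Under this measure, $Z$ has variance $O(K^2)$ and mean
$$\theta\|v\|_1\ge(1-o(1))\frac{y_0}{1-\epsilon}=y_0+\Omega(K).$$
By the one-sided Chebyshev inequality, the event $Z>y_0$ has probability at least some constant $c>0$ under this measure.

Under the uniform measure, Taylor expansion gives
$$\mathbb E\Lambda^{1+\epsilon}=\left(\frac{(1+\theta)^{1+\epsilon}+(1-\theta)^{1+\epsilon}}2\right)^{s}\le\exp\left((1+o(1))\,\epsilon(1+\epsilon)\frac{\theta^2s}{2}\right).$$
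Hölder's inequality gives $c^{1+\epsilon}\le\mathbb E\Lambda^{1+\epsilon}\cdot\Pr[Z>y_0]^{\epsilon}$. Hence
$$\Pr[Z>y_0]\ge c^{1+1/\epsilon}\exp\left(-(1+o(1))(1+\epsilon)(1-\epsilon)^2\frac{z^2}{2}\right).$$
Since $(1+\epsilon)(1-\epsilon)^2<1$ and $q\le e^{-z^2/2}$, the ratio $\Pr[Z>y_0]/q$ tends to infinity. □

### 4.4 The matching upper bound

**Theorem 2.** *Let $0<\alpha=\alpha(m)\le1/3$ satisfy $\log(1/\alpha)=o(\log m)$, and define $z$ by $Q(z)=\alpha/(1+\alpha)$. Then, as $m\to\infty$,*
$$\log F(m,\alpha)=2\log m-(3+o(1))(z\log m)^{2/3}.$$

*Proof.* Take the largest level $\mathcal F$ from (1), and put $\Delta=2L-\log M$. Since $\log(L+2)=o(K)$, Lemma 2 gives $\Delta\le(3+o(1))K$, and it suffices to prove that $\Delta\ge(3-o(1))K$.

Apply Lemma 3 to $\mathcal F$. Set $\xi_i=1$ for $i\in I$ and $\xi_i=-1$ otherwise, so that $Z=2\sum_{i\in I}v_i-\log M$. For every $\lambda>0$ we obtain
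$$\Pr[Z+2\psi(|I|)>\Delta+2\lambda]\le\nu(S)+2^{-\lambda},\qquad\text{where }\nu(S)<q. \tag{5}$$
Fix $0<\epsilon<1/100$. We use (5) with two values of $\lambda$.

*First, take $\lambda=\epsilon K$.* We claim that $2\psi(|I|)\ge(1-\epsilon)s-\epsilon K$ except with probability $o(q)$. If $s\le\epsilon K$, this follows from $\psi\ge0$. Otherwise, by (3), there is a constant $\delta>0$ such that, for large $m$, the inequality holds whenever $\big||I|-s/2\big|\le\delta s$. By Hoeffding's inequality and (2), this condition fails with probability at most $2e^{-2\delta^2\epsilon K}=o(q)$.

Combining the claim with (5) and (2) gives
$$\Pr[Z>y]\le(1+o(1))q,\qquad\text{where } y=\Delta-(1-\epsilon)s+3\epsilon K. \tag{6}$$
Since $\Pr[Z\ge0]\ge1/2$, we must have $y\ge0$ for large $m$. Consequently $s\le4K$.

*Second, take $\lambda=s+1$.* Since $\psi\ge0$, (5) gives
$$\Pr[Z>\Delta+2s+2]\le\nu(S)+2^{-s-1}.$$
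Both this probability and $\nu(S)$ are integer multiples of $2^{-s}$. The probability is therefore at most $\nu(S)$, which is strictly less than $1/4$. Lemma 4 now implies
$$\|v\|_2\le6(\Delta+2s+2)=O(K).$$

We also have $\|v\|_1\ge\log M=2L-\Delta\ge(2-o(1))L$, so Lemma 5 applies. Comparing it with (6) shows that $y\ge y_0$ for large $m$. Using $s\le4K$ and $zL=K^{3/2}$, we conclude that
$$\Delta\ \ge\ s'+y_0-8\epsilon K\ \ge\ (1-\epsilon)^2\left(s'+\frac{2K^{3/2}}{\sqrt{s'}}\right)-8\epsilon K.$$
By the inequality of arithmetic and geometric means, the expression in parentheses is at least $3K$. Let $\epsilon$ tend to 0. □

The range of thresholds in Theorem 2 cannot be extended upwards, since Theorem 1 gives $F(m,\alpha)=\Omega(m^2)$ for every $\alpha>1/3$.

## 5. POLYNOMIALLY SMALL THRESHOLDS

Write $H$ for Shannon entropy and $h$ for the binary entropy function. We need the entropy form of the Kruskal–Katona theorem, due to Chao and Yu [5]. We include its short proof.

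**Lemma 6.** *Let $\mathcal F$ consist of $M=\binom xs$ sets of size $s$, where $x\ge s$ is real. Let $T$ be a uniform $t$-subset of a uniform member of $\mathcal F$, where $1\le t\le s$. Then $H(T)\ge\log\binom xt$.*

*Proof.* Let $X_1,\dots,X_s$ be a uniform ordering of a uniform member, and put $a_i=2^{H(X_i\mid X_{<i})}$. Fix $i<s$. Using an independent coin, let $Y=X_{i+1}$ with probability $\pi=a_{i+1}/(1+a_{i+1})$, and $Y=X_i$ otherwise.

The pair $(X_i,Y)$ determines the coin, and $(X_{<i},Y)$ is distributed as $(X_{<i},X_i)$. Hence
$$\log(1+a_{i+1})=h(\pi)+\pi\log a_{i+1}=H(Y\mid X_{\le i})\le H(Y\mid X_{<i})=\log a_i.$$
So $a_i+i-1$ is nonincreasing. Thus either $a_i\ge x-i+1$ for all $i\le t$, or $a_i\le x-i+1$ for all $i>t$. Since $\prod_{i\le s}a_i=s!M=\prod_{i\le s}(x-i+1)$, both cases give
$$t!\,2^{H(T)}=\prod_{i\le t}a_i\ge\prod_{i\le t}(x-i+1).\qquad\square$$

If $\mathcal F$ consists of candidates, then $\Pr[T\notin\mathcal D]\le q2^s/\binom st$. Also, $T$ takes at most $2^sM$ values. Conditioning on whether $T\in\mathcal D$ therefore gives
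$$\log\binom xt\le 1+L+\frac{q\,2^s}{\binom st}\,(s+\log M). \tag{7}$$

For $0<\beta\le1/2$, define
$$\gamma(\beta)=\max\left\{\frac{h(\sigma)}{h(\rho\sigma)}\ :\ 0<\sigma\le\tfrac12\le\rho\le1,\ \ \sigma(1-h(\rho))\ge\beta\,h(\rho\sigma)\right\},$$
and put $\gamma(\beta)=1$ for $\beta>1/2$. The pair $(\sigma,\rho)=(1/2,1)$ is feasible and has value 1. The constraint keeps $\sigma$ away from 0, so the maximum is attained.

Concavity of $h$ gives two facts that we will use. The function $(1-h(\rho))/\rho$ is strictly increasing on $[1/2,1]$, and $h(\rho\sigma)/\rho$ is nonincreasing in $\rho$.

**Theorem 3.** *Fix $\beta>0$. If $\alpha=m^{-\beta+o(1)}$, then $F(m,\alpha)=m^{\gamma(\beta)+o(1)}$. Moreover, $1<\gamma(\beta)<2$ for $\beta<1/2$, and $\gamma(\beta)=1$ for $\beta\ge1/2$.*

*Proof.* Assume first that $\beta\le1/2$.

*Lower bound.* Take an optimal pair $(\sigma,\rho)$. If $\rho=1$, the bound $F\ge m$ suffices. Otherwise fix $u\in(\rho,1)$, and put
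$$n=\lfloor L/h(u\sigma)\rfloor,\qquad s=\lfloor\sigma n\rfloor,\qquad t=\lfloor u\sigma n\rfloor.$$
Then $|\mathcal H(n,t)|\le2^{nh(u\sigma)}\le m$. Every $s$-set has
$$\nu\le2^{-s(1-h(u))}=m^{-\beta'+o(1)},\qquad\text{where }\beta'=\frac{\sigma(1-h(u))}{h(u\sigma)}.$$
The two monotonicity facts give $\beta'>\beta$. So for large $m$ there are at least $\binom ns=m^{h(\sigma)/h(u\sigma)-o(1)}$ candidates. Let $u$ decrease to $\rho$.

*Upper bound.* Take the largest level from (1), and consider a subsequence along which $(\log M)/L\to g$. We must show that $g\le\gamma(\beta)$, so we may assume $g>1$.

Some member of $\mathcal F$ is then infrequent, so $2^{-s}<q$ and $s\ge(\beta-o(1))L$. Write $M=\binom xs$ with $x\ge s$. From $(x/s)^s\le M\le m^2$ and $s\le L+1$, we get $x=O(L)$. Pass to a further subsequence with $x/L\to\kappa$ and $s/x\to\sigma\in(0,1]$. Then
$$g=\kappa h(\sigma),\qquad \kappa>1,\qquad \kappa\sigma\ge\beta.$$

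Define $\rho\in(1/2,1]$ by $\kappa\sigma(1-h(\rho))=\beta$. For fixed $u\in[1/2,\rho)$ and $t=\lfloor us\rfloor$, the last term of (7) tends to 0. Hence $\kappa h(u\sigma)\le1$. By continuity this also holds at $u=\rho$.

Since $\kappa>1$, the interval $[\sigma/2,\rho\sigma]$ cannot contain $1/2$, and so $\rho\sigma<1/2$. Furthermore,
$$g\le\frac{h(\sigma)}{h(\rho\sigma)},\qquad \sigma(1-h(\rho))=\frac\beta\kappa\ge\beta h(\rho\sigma).$$
If $\sigma\le1/2$, the pair is feasible and we are done. Otherwise replace $(\sigma,\rho)$ by $(1/2,2\rho\sigma)$. This keeps the product $\rho\sigma$ and increases both $h(\sigma)$ and $(1-h(\rho))/\rho$. Both displayed inequalities are preserved, and the new pair is feasible.

*The values of $\gamma$.* A feasible pair has $\rho>1/2$ and $h(\rho\sigma)\ge\rho h(\sigma)$, so $\gamma<2$. If $\beta<1/2$, then $(1/2,\rho)$ is feasible for $\rho$ slightly below 1, so $\gamma>1$. If $\beta=1/2$, feasibility and $h(\rho\sigma)\ge2\rho\sigma$ give $(1-h(\rho))/\rho\ge1$. This forces $\rho=1$, and so $\gamma=1$.

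Finally, for $\beta>1/2$ and large $m$, we have $m\le F(m,\alpha)\le F(m,m^{-1/2})=m^{1+o(1)}$. □

## 6. THE SIZE OF THE BORDER

Only maximal candidates are needed as spanners, and Figure 6 of [1] compares their number with the size of the input border. In the worst case there is no polynomial relation between the two, even if the number of items is taken into account.

**Theorem 4.** *Fix $\alpha>0$. For infinitely many $N$ there is a downwards closed collection on $N$ items with*
$$|\mathcal B_+(\mathcal D)|=O(N/\log N)\qquad\text{and}\qquad|\mathcal B_+(\mathcal D_\alpha)|=2^{(1-o(1))N}.$$

*Proof.* For large $\ell$, let $b$ be the least integer with $(1-2^{-\ell})^b<q$. Then $b=\Theta(2^\ell)$. Partition $N=2\ell b$ items into blocks $C_1,\dots,C_b$ of size $2\ell$. Let $\mathcal D$ consist of the sets disjoint from at least one block. Its border has $b=O(N/\log N)$ members, and
$$\nu(S)=\prod_{j=1}^b\left(1-2^{-|S\cap C_j|}\right).$$

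Call a set *balanced* if it has exactly $\ell$ items in each block. All $\binom{2\ell}{\ell}^b$ balanced sets are candidates. If we enlarge a balanced set in two or more blocks, then
$$\nu\ge(1-2^{-\ell-1})^2(1-2^{-\ell})^{b-2}\ge(1-2^{-\ell})^{b-1}\ge q,$$
so the result is not a candidate. Hence each maximal candidate contains at most $\binom{2\ell}{\ell}$ balanced sets. There are therefore at least $\binom{2\ell}{\ell}^{b-1}=2^{(1-o(1))N}$ maximal candidates. □

## 7. RELATED WORK

The closest work is [1], which introduced $\mathcal D_\alpha$ and proved the case $\alpha=1$ of Lemma 1 by complementation. Flat collections appear there, in Example 1, as a motivation for allowing false positives. The combinatorial content of Theorem 1 is the Brace–Daykin theorem [4]; our part is its application to candidates.

Geerts, Goethals, and Van den Bussche [7] use the Kruskal–Katona theorem to bound the number of candidates in levelwise mining. Their candidates must have all their subsets of a given size frequent. Bollobás and Eccles [3] study partial shadows, in which a prescribed number of the subsets one level down must be present. In Problem 1 the condition involves all levels at once, and the size of a candidate is unrestricted.

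Several of our tools have known sources. Lemma 3 is a pointwise variant of the chain-rule argument for Shearer's inequality [6]. Lemma 4 is a weak form of known anti-concentration bounds, for which Hollom and Portier [8] give sharp constants. The change of measure in Lemma 5 is a standard device in large deviations. Normal quantiles appear as second-order terms in coding theorems going back to Strassen [10]. Lemma 6 is from [5], and it strengthens Lovász's form of the Kruskal–Katona theorem [9]. The collection in Theorem 4 is a tribes function in the sense of Ben-Or and Linial [2].

## 8. CONCLUDING REMARKS

The exponent in the quadratic bound of [1] is optimal for every fixed $0<\alpha\le1$. For $\alpha>1/3$ only a constant factor can be saved, and for $\alpha\le1/3$ the saving is the subpolynomial factor of Theorem 2. These are worst-case statements, and they do not conflict with the measurements reported in [1].

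Several questions remain. Flat collections are exactly optimal in Theorem 1, but for $\alpha\le1/3$ we have shown them to be optimal only asymptotically. The exact value of $F$ in that range is open.

Our lower bounds constrain algorithms that list the candidates or their border, as the algorithm of [1] does. They leave open whether good spanners can be found in time $m^{2-\Omega(1)}$ without such a list. It would also be useful to identify a property of real data sets that explains the smaller exponents observed in practice.

## 9. REFERENCES

[1] F. Afrati, A. Gionis, and H. Mannila. Approximating a collection of frequent sets. In *Proceedings of KDD*, pages 12–19, 2004.

[2] M. Ben-Or and N. Linial. Collective coin flipping, robust voting schemes and minima of Banzhaf values. In *Proceedings of FOCS*, 1985.

[3] B. Bollobás and T. Eccles. Partial shadows of set systems. *Combinatorics, Probability and Computing*, 24, 2015.

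[4] A. Brace and D. E. Daykin. A finite set covering theorem. *Bulletin of the Australian Mathematical Society*, 5:197–202, 1971.

[5] T.-W. Chao and H.-H. H. Yu. Kruskal–Katona-type problems via the entropy method. *Journal of Combinatorial Theory, Series B*, 169, 2024.

[6] F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer. Some intersection theorems for ordered sets and graphs. *Journal of Combinatorial Theory, Series A*, 43:23–37, 1986.

[7] F. Geerts, B. Goethals, and J. Van den Bussche. A tight upper bound on the number of candidate patterns. In *Proceedings of ICDM*, 2001. arXiv:cs/0112007.

[8] L. Hollom and J. Portier. Tight lower bounds for anti-concentration of Rademacher sums and Tomaszewski's counterpart problem. Preprint, 2023.

[9] L. Lovász. *Combinatorial Problems and Exercises*. North-Holland, 1979.

[10] V. Strassen. Asymptotische Abschätzungen in Shannons Informationstheorie. In *Transactions of the Third Prague Conference on Information Theory*, 1962.

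[11] N. Tokushige. The maximum measure of non-trivial 3-wise intersecting families. arXiv:2203.17158.

[12] P. van Beek. An application of Fourier methods to the problem of sharpening the Berry–Esseen inequality. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 23:187–196, 1972.
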